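\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\cF}{{\cal F}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cG}{{\cal G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{{\bf 1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}

\title{The minimum average distance of binary codes of subexponential size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the least average Hamming distance $\beta(n,M)$ of $M$ distinct binary words of length $n$. Mounits proved that $\beta(n,2n)\to 5/2$. We determine $\beta(n,M)$ up to an additive $o(1)$ whenever $M=2^{o(n)}$. More precisely, if $M\leq 2^{n-1}$ lies between the volumes $V(n,r)$ and $V(n,r+1)$ of consecutive Hamming balls, then
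\[
\beta(n,M)=2r(1-r/n)+\gamma\bigl(M/V(n,r)\bigr)+O\bigl((r+1)/n\bigr),
\]
where $\gamma$ is an explicit piecewise rational function and the implied constant is absolute. We also show that the product of a ball of radius $r$ and a cube of dimension $1$, $2$ or $3$ is exactly optimal when $(r+1)/n$ is small enough. For large $n$ we obtain $\beta(n,2n)=5/2-(4n-2)/n^2$, and the exact value of $\beta(n,M)$ for $16(n+1)\leq M\leq V(n,2)$.
\end{abstract}

\noindent {\bf Keywords:} Binary codes, minimum average distance, Hamming balls, entropy

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Write $\cF_2^n=\{0,1\}^n$ and $[n]=\{1,\dots,n\}$. We regard a word $x\in\cF_2^n$ both as a real vector and as a subset of $[n]$, so that $|x|$ is its weight. The ball $B(n,r)=\{x:|x|\leq r\}$ has $V(n,r)=\sum_{i\leq r}\binom ni$ words. An $(n,M)$ code is a set $\cC\subseteq\cF_2^n$ of size $M\geq1$. With $d$ the Hamming distance, put
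\[
\overline d(\cC)=\frac1{M^2}\sum_{x,x'\in\cC}d(x,x'),\qquad
\beta(n,M)=\min_{|\cC|=M}\overline d(\cC).
\]
Codes attaining the minimum are \emph{extremal}. Two codes are \emph{equivalent} if they differ by a translation modulo $2$ and a permutation of coordinates.

Ahlswede and Katona \cite{AK77} asked for the value of $\beta(n,M)$. Constructions are surveyed by K\"undgen \cite{Kun}. Jaeger, Khelladi and Mollard settled the smallest sizes.

\begin{theorem}\label{thm:JKM}\cite{JKM}
Let $M\leq n+1$. Then $\beta(n,M)=2(1-1/M)^2$, except that $\beta(n,4)=1$ and $\beta(n,8)=3/2$.
\end{theorem}

\noindent At the other end of the range, Alth\"ofer and Sillke proved the following.

\begin{theorem}\label{thm:AS}\cite{AS}
$\beta(n,M)\geq (n+1)/2-2^{n-1}/M$.
\end{theorem}

Most later work concerns codes of constant density $M/2^n$. Subcubes are extremal at density $1/4$ by Fu, Wei and Yeung \cite{FWY}, and at density $1/8$ by Fang and Huang \cite{FH}. Yu and Tan \cite{YT} improved the linear programming bounds. Yu \cite{Yu} showed that balls are asymptotically optimal at every sufficiently small fixed density. For exponential sizes, Ahlswede and Alth\"ofer \cite{AA} found $\beta(n,M)$ up to $o(n)$. The finite form of their bound \cite[Theorem 3]{Yu} is $\beta(n,M)\geq2nq(1-q)$, where $q\leq1/2$ has binary entropy $(\log_2M)/n$. At a fixed rate in $(0,1)$ it differs from the value for a ball by a term of order $\log n$.

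The closest earlier work is that of Mounits, who treated sizes linear in $n$ by linear programming.

\begin{theorem}\label{thm:Mou}\cite{Mou}
If $4$ divides $n$, then
\[
\beta(n,M)\geq\max\left\{\frac{3n}{n+2}-\frac nM,\ \frac{7n+2}{2(n+2)}-\frac{2n}M\right\}.
\]
Moreover, $\beta(n,2n)\to5/2$ as $n\to\infty$ through all integers.
\end{theorem}

\noindent Similar bounds for the other residues of $n$ are given in \cite{Mou}. None of them exceeds $7/2$.

We extend the limit in Theorem \ref{thm:Mou} to all subexponential sizes. Define $T$ on $[1,\infty)$ by
\[
T(m)=(m-1)^2\ \ (m\in\mathbb N,\ m\neq4,8),\quad T(4)=8,\quad T(8)=48,\quad T(41/5)=52,
\]
with linear interpolation between consecutive points, and put
\[
\gamma(\lambda)=2T(\lambda)/\lambda^2 .
\]
Our main result, Theorem \ref{thm:main}, is that
\[
\beta(n,M)=2r\left(1-\frac rn\right)+\gamma\left(\frac M{V(n,r)}\right)+O\left(\frac{r+1}n\right)
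\]
uniformly for $V(n,r)\leq M\leq V(n,r+1)$ and $M\leq2^{n-1}$. The error is always bounded, and it tends to zero when $M=2^{o(n)}$. In particular $\beta(n,\lfloor cn\rfloor)\to2+\gamma(c)$ for every real $c\geq1$; the case $c=2$ is Mounits' limit. The proof splits each word of an extremal code into its $r$ least popular coordinates and the rest. The first part accounts for the term $2r(1-r/n)$, and the second is governed by a fractional form of Theorem \ref{thm:JKM}.

Section \ref{sec:prelim} contains that fractional form and some probabilistic tools. Section \ref{sec:large} gives the estimate with bounded error, which suffices when $r$ is comparable to $n$. Section \ref{sec:small} treats small $r/n$ and completes the proof of the main result. Section \ref{sec:exact} derives exact results. We show there that $\cF_2^k\times B(n-k,r)$ is the unique extremal code of its size, up to equivalence, for $k=1,2,3$, $r\geq1$ and small $r/n$. We also find $\beta(n,M)$ for $16(n+1)\leq M\leq V(n,2)$ and large $n$. Three auxiliary lemmas are proved in the Appendix.

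%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:prelim}

The letter $K$ denotes a positive absolute constant that may change at each occurrence. Constants in $O(\cdot)$ are absolute unless subscripts say otherwise. We do not optimize them, and the values given by the proofs are very large. We write $\|\cdot\|$ for the Euclidean norm, $\one$ for the all-ones vector, $s_+=\max\{s,0\}$ and
\[
f(s)=s(1-s/n).
\]
For $L\subseteq[n]$, the vector $v_L$ agrees with $v$ on $L$ and is zero elsewhere.

Let $X$ be a random word with mean $p=\E X\in[0,1]^n$. Put $a=\E|X|/n$, and call $\delta=p-a\one$ the \emph{deviation vector} of $X$. Its entries sum to zero, and
\begin{equation}\label{eq:var}
\Var X:=\E\|X-p\|^2=\sum_ip_i(1-p_i)=f(\E|X|)-\|\delta\|^2 .
\end{equation}
This is half the expected distance between two independent copies of $X$. Thus $\overline d(\cC)=2\Var X$ when $X$ is uniform on $\cC$. If $X$ is a mixture of random words $X^\omega$, then
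\begin{equation}\label{eq:mix}
\Var X=\E_\omega\left(\Var X^\omega+\|\E X^\omega-\E X\|^2\right).
\end{equation}

Let $r<n/2$. Comparing consecutive binomial coefficients gives
\begin{equation}\label{eq:ball}
V(n,r-j)\leq\left(\frac r{n-r}\right)^jV(n,r),\qquad j\geq1 .
\end{equation}
Applying (\ref{eq:var}) to a subset of $B(n,r+1)$ gives
\begin{equation}\label{eq:trivial}
\beta(n,M)\leq2f(r)+2\qquad\text{for } M\leq V(n,r+1).
\end{equation}

For a code $D$, let $\Sigma(D)$ be the sum of the distances over its unordered pairs. Since zero coordinates can be appended, Theorem \ref{thm:JKM} shows that $\Sigma(D)\geq T(|D|)$ in every length. The following equality cases are checked in the Appendix.

\begin{lemma}\label{lem:cube}
If $k\in\{1,2,3\}$, $|D|=2^k$ and $\Sigma(D)=T(2^k)$, then $D$ is a subcube.
\end{lemma}

Let $\lambda=m+\theta\geq1$ with $m=\lfloor\lambda\rfloor$. A random word is \emph{$\lambda$-bounded} if it takes each value with probability at most $1/\lambda$. It is \emph{$\lambda$-flat} if it takes $m$ values with probability $1/\lambda$ each and, when $\theta>0$, one further value with probability $\theta/\lambda$. The $\lambda$-flat distributions are the vertices of the polytope of $\lambda$-bounded ones. Hence every $\lambda$-bounded word is a mixture of $\lambda$-flat words. For integer $M$, (\ref{eq:mix}) now yields
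\begin{equation}\label{eq:bounded}
2\Var X\geq\beta(n,M)\qquad\text{for every $M$-bounded } X .
\end{equation}
In particular $\beta(n,M)$ is nondecreasing in $M$, as also follows from the recursive inequality in \cite{Mou}.

\begin{lemma}\label{lem:frac}
Every $\lambda$-bounded word $Y$ has $\Var Y\geq\gamma(\lambda)/2$. Equality holds for some $\lambda$-flat word of length $\lfloor\lambda\rfloor$.
\end{lemma}

\begin{proof}
By (\ref{eq:mix}) we may take $Y$ to be $\lambda$-flat. For $\theta=0$ the bound is Theorem \ref{thm:JKM}. Otherwise let $D$ be the set of values of probability $1/\lambda$, and let $x$ be the further value. Then
\[
\lambda^2\Var Y=\Sigma(D)+\theta\sum_{y\in D}d(x,y)=(1-\theta)\Sigma(D)+\theta\,\Sigma(D\cup\{x\}).
\]
For $m\neq8$ this is at least $(1-\theta)T(m)+\theta T(m+1)=T(\lambda)$. Let $m=8$. If $D$ is a subcube, then $\sum_{y\in D}d(x,y)\geq12+8$, and the expression is at least $48+20\theta$. If not, it is at least $49(1-\theta)+64\theta$ by Lemma \ref{lem:cube}. The smaller of these two numbers is $T(8+\theta)$.

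For equality, take $D$ and then $x$ from the beginning of a list. For $\lambda\leq41/5$ list the binary expansions of $0,1,\dots,8$. Its initial segments have $\Sigma=0,1,4,8,16,25,36,48,68$. For $\lambda>41/5$ use $\emptyset,\{1\},\{2\},\dots$, whose first $m$ words have $\Sigma=(m-1)^2$.
\end{proof}

The definition of $T$ gives $\lambda^2-2\lambda\leq T(\lambda)\leq(\lambda-1)^2+1/4$, and $T'(\lambda)=2\lambda+O(1)$ away from the break points. Therefore
\begin{equation}\label{eq:gamma}
2-\frac4\lambda\leq\gamma(\lambda)\leq2-\frac4\lambda+\frac5{2\lambda^2}\leq2,\qquad|\gamma'(\lambda)|\leq\frac K{\lambda^2}.
\end{equation}

Call a code \emph{normalized} if its mean satisfies $1/2\geq p_1\geq\dots\geq p_n$. Every code is equivalent to a normalized one. The next property of extremal codes is known; see \cite{Kun} and \cite[Theorem 2]{Yu}.

\begin{lemma}\label{lem:threshold}
Let $\cC$ be extremal with mean $p$, and put $\ell(x)=\ip{\one-2p}{x}$. Then $\ell(x)\leq\ell(x')$ for all $x\in\cC$ and $x'\notin\cC$.
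\end{lemma}

\begin{proof}
We have $\|x-p\|^2=\ell(x)+\|p\|^2$. If $\ell(x)>\ell(x')$, replacing $x$ by $x'$ lowers the mean squared distance from $p$. The variance of the new code is at most this mean squared distance, which contradicts extremality.
\end{proof}

Let $U_k$ be a uniformly random word of weight $k$. We use three standard facts.
\begin{itemize}
\item For $s_1,\dots,s_n\geq0$, Maclaurin's inequality states that
\begin{equation}\label{eq:mac}
\E\prod_{i\in U_k}s_i\leq\Bigl(\frac1n\sum_is_i\Bigr)^k .
\end{equation}
\item Suppose that $\sum_iv_i\leq0$ and all $v_i\leq b$, where $b\geq0$. Then (\ref{eq:mac}) and $e^{v_i}\leq1+v_i+e^bv_i^2$ give
\begin{equation}\label{eq:exp}
\E e^{\ip v{U_k}}\leq\exp\left(e^b\|v\|^2k/n\right).
\end{equation}
\item If $\sum_iv_i=0$ and $n\geq2$, then
\begin{equation}\label{eq:second}
\E\ip v{U_k}^2=\frac{k(n-k)}{n(n-1)}\|v\|^2\leq\frac kn\|v\|^2 .
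\end{equation}
\end{itemize}

The last tool is an entropy bound in the spirit of \cite{AA,IMR}. It compares a code with a ball directly, which avoids the loss incurred by comparison with a product measure.

\begin{lemma}\label{lem:entropy}
Let $\alpha=(r+1)/n\leq1/20$. Let $X$ be uniform on a code of size $\sigma V(n,r)$, with $p,a,\delta$ as in (\ref{eq:var}). Then
\[
\kappa\|\delta\|^2\leq\E\bigl||X|-r\bigr|\,\ln\frac e\alpha+\ln\frac e\sigma
\]
with $\kappa=1/2$. If $a\leq2\alpha$ and all $p_i\leq1/2$, one may take $\kappa=2\ln\frac1{4e\alpha}$.
\end{lemma}

\begin{proof}
The case $a=0$ is trivial. Otherwise put
\[
F(x)=(\alpha/e)^{||x|-r|}\prod_{i\in x}(p_i/a).
\]
We have $\binom nk\leq\alpha^{-|k-r|}V(n,r)$ for all $k$. So (\ref{eq:mac}) gives $\sum_xF(x)\leq V(n,r)\sum_ke^{-|k-r|}\leq eV(n,r)$. By Jensen's inequality $\E\ln F(X)\leq\ln(e/\sigma)$. This says that the right side of the claim is at least
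\[
\sum_i\left(p_i\ln\frac{p_i}a-p_i+a\right)=\sum_i\delta_i^2I(a,p_i),\qquad I(a,q)=\int_0^1\frac{(1-s)\,ds}{(1-s)a+sq},
\]
where the equality is Taylor's formula. The function $I$ decreases in both variables. Finally $I(1,1)=1/2$ and $I(2\alpha,1/2)\geq4\left(\frac12\ln\frac1{4\alpha}-\frac12\right)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Estimates for ``large'' codes}\label{sec:large}

As in \cite{Yu,FH}, we bound the mean of a code by a truncated moment of a sum of random signs. We use the third moment, for which Eaton proved that equal weights are extremal.

\begin{theorem}\label{thm:Eaton}\cite{E70,E74}
Let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs, $\|v\|=1$ and $t\geq0$. Then
\[
\E\Bigl(\Bigl|\sum_iv_i\varepsilon_i\Bigr|-t\Bigr)_+^3\leq\E\Bigl(\Bigl|\sum_i\frac{\varepsilon_i}{\sqrt n}\Bigr|-t\Bigr)_+^3 .
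\]
\end{theorem}

\noindent By symmetry the absolute values may be dropped on both sides.

\begin{theorem}\label{thm:large}
If $r<n/2$ and $V(n,r)\leq M\leq V(n,r+1)$, then
\[
2f(r)-K\leq\beta(n,M)\leq2f(r)+2 .
\]
\end{theorem}

\begin{proof}
The upper bound is (\ref{eq:trivial}). Put $t=(n-2r)/\sqrt n$, so that $2f(r)=(n-t^2)/2$. If $t<1$, then $V(n,r)\geq2^n/K$ by the central limit theorem, and Theorem \ref{thm:AS} gives the lower bound.

Let $t\geq1$, and let $\cC$ be an $(n,M)$ code with mean $p$. Write $\one-2p=\rho v$ with $\rho\geq0$ and $\|v\|=1$. Then $\overline d(\cC)=(n-\rho^2)/2$. Jensen's inequality and Theorem \ref{thm:Eaton} give
\[
M(\rho-t)_+^3\leq\sum_{x\in\cF_2^n}\bigl(\ip v{\one-2x}-t\bigr)_+^3\leq\frac8{n^{3/2}}\sum_{j\geq1}j^3\binom n{r-j}.
\]
Since $r/(n-r)\leq1-t/\sqrt n$, summation by parts and (\ref{eq:ball}) bound the last sum by
\[
\sum_{j\geq1}3j^2V(n,r-j)\leq6V(n,r)(\sqrt n/t)^3 .
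\]
Hence $\rho\leq t+4/t$, and $\rho^2\leq t^2+24$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Estimates for ``small'' codes}\label{sec:small}

From now on we write
\[
\alpha=(r+1)/n,\qquad V=V(n,r),\qquad\lambda=M/V .
\]
Until Theorem \ref{thm:main} we assume that
\begin{equation}\label{eq:assume}
r\geq1,\qquad\alpha\leq\alpha_0,\qquad1\leq\lambda\leq\frac1{4\alpha},
\end{equation}
where $\alpha_0$ is a sufficiently small absolute constant. By (\ref{eq:ball}) with $r+1$ in place of $r$,
\begin{equation}\label{eq:half}
\binom n{r+1}\geq\left(\frac1\alpha-2\right)V\geq2M .
\end{equation}
We begin with a construction.

\begin{lemma}\label{lem:upper}
$\beta(n,M)\leq2f(r)+\gamma(\lambda)+K\alpha$.
\end{lemma}

\begin{proof}
Put $k=\lfloor2\lambda\rfloor$, so that $k\alpha\leq1/2$. Each coordinate belongs to at most $\alpha V$ words of $B(n,r)$. Therefore $V(n-k,r)\geq(1-k\alpha)V$, and $\lambda'=M/V(n-k,r)$ satisfies
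\[
\lambda\leq\lambda'\leq\lambda+4\alpha\lambda^2\leq2\lambda .
\]
Lemma \ref{lem:frac} provides a $\lambda'$-flat word $W$ of length $k$ with $\Var W=\gamma(\lambda')/2$. Each number $M\,\Prob(W=w)$ is an integer not exceeding $V(n-k,r)$. Follow the prefix $w$ by that many distinct words of $B(n-k,r)$. In the resulting $(n,M)$ code, the first $k$ coordinates contribute $\gamma(\lambda')$ to the average distance. The others contribute at most $2f(r)$ by (\ref{eq:var}). Finally $\gamma(\lambda')\leq\gamma(\lambda)+K\alpha$ by (\ref{eq:gamma}).
\end{proof}

For the lower bound, let $X$ be uniform on a normalized extremal $(n,M)$ code $\cC$, with $p,a,\delta$ as in (\ref{eq:var}). Let $Z$ consist of the $r$ largest elements of $X\subseteq[n]$, with $Z=X$ if $|X|<r$. Put
\[
Y=X\setminus Z,\qquad\mu=\E Y,\qquad\nu=\E Z,
\]
and let $\zeta$ be the deviation vector of $Z$. By (\ref{eq:ball}),
\begin{equation}\label{eq:Zweight}
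0\leq r-\E|Z|=\sum_{j\geq1}\Prob(|X|\leq r-j)\leq2\alpha .
\end{equation}
The pair $(Y,Z)$ determines $X$, and $Z$ takes at most $V$ values. Hence \emph{$Y$ is $\lambda$-bounded}, and Lemma \ref{lem:frac} shows that
\[
\Delta:=\Var Y-\gamma(\lambda)/2+\alpha\geq\alpha .
\]
Since $p=\mu+\nu$, we have $\Var X=\Var Y+\Var Z-2\ip\mu\nu$. With (\ref{eq:var}) and (\ref{eq:Zweight}) this becomes
\begin{equation}\label{eq:split}
\Var X\geq f(r)+\frac{\gamma(\lambda)}2+\Delta-3\alpha-\|\zeta\|^2-2\ip\mu\nu .
\end{equation}
We will show that $\Delta$ absorbs the last two terms, up to $O(\alpha)$. The first step is a rough estimate.

\begin{lemma}\label{lem:rough}
$a\leq2\alpha$, $\E|Y|\leq4$ and $\|\delta\|\leq2$.
\end{lemma}

\begin{proof}
By (\ref{eq:trivial}), $\Var X\leq f(r)+1$. As all $p_i\leq1/2$, we get $\E|X|\leq2\Var X\leq2(r+1)$, which is the first claim. Put $u=\E|Y|$. By (\ref{eq:Zweight}), $\E||X|-r|\leq u+2\alpha$ and $\E|X|-r\geq u-2\alpha$. For small $\alpha_0$, the second form of Lemma \ref{lem:entropy} gives $\|\delta\|^2\leq0.6u+0.1$, while
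\[
f(\E|X|)-f(r)=(\E|X|-r)(1-a-r/n)\geq0.9u-0.1 .
\]
Now (\ref{eq:var}) gives $0.3u-0.2\leq1$. Thus $u\leq4$ and $\|\delta\|^2\leq2.5$.
\end{proof}

To count the codewords with a given value of $Z$, define
\[
G(z)=(\min z)^{6\ip\delta z_+},\qquad G(\emptyset)=1 .
\]
The next lemma uses only that $\delta$ is nonincreasing, sums to zero and has norm at most $2$. These properties imply $\delta_i\leq2/\sqrt i$. The proof is in the Appendix.

\begin{lemma}\label{lem:G}
For $i\in z$ we have $G(z)\leq KG(z\setminus\{i\})$. For $1\leq k\leq n$ we have
\[
\E\,G(U_k)^4\leq K,\qquad\E(\min U_k)^4\leq K(n/k)^4 .
\]
\end{lemma}

\begin{lemma}\label{lem:fibre}
For $|z|=r$ and every integer $j\geq1$,
\begin{equation}\label{eq:fibre}
\Prob(Z=z,\ Y\subseteq[j-1])\leq\frac KM\min\{j,\min z\}\,G(z).
\end{equation}
Moreover, $\nu_i\leq Ki\alpha/\lambda$ for every $i\in[n]$.
\end{lemma}

\begin{proof}
By (\ref{eq:second}) and Chebyshev's inequality, fewer than half of the words $x'$ of weight $r+1$ have $\ip\delta{x'}<-1/16$. By (\ref{eq:half}) there is therefore a word $x'\notin\cC$ of weight $r+1$ with $\ip\delta{x'}\geq-1/16$.

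Let $(y,z)$ be a value of $(Y,Z)$ with $|z|=r$. Since $\ell(x)=(1-2a)|x|-2\ip\delta x$, Lemma \ref{lem:threshold} gives
\[
\ell(y)\leq\ell(x')-\ell(z)\leq\frac98+2\ip\delta z .
\]
All coefficients $1-2p_i$ of $\ell$ are nonnegative. For $i>400$ they are at least $3/4$, because $p_i\leq2\alpha+2/\sqrt i\leq1/8$. Hence the number $s$ of elements of $y$ above $400$ is at most $\frac32+\frac83\ip\delta z$. If $\ip\delta z<1/6$, then $s\leq1$ since $s$ is an integer. Otherwise $s\leq1+6\ip\delta z$. In both cases $s\leq1+6\ip\delta z_+$.

Put $j'=\min\{j,\min z\}$. On the event in (\ref{eq:fibre}) we have $Y\subseteq[j'-1]$. So $Y$ has at most $2^{400}(j')^{1+6\ip\delta z_+}\leq2^{400}j'G(z)$ possible values, which proves (\ref{eq:fibre}).

If $|z|<r$, then $\Prob(Z=z)\leq1/M$. If $|z|=r$ and $i\in z$, then (\ref{eq:fibre}) with $j=n+1$ and Lemma \ref{lem:G} give $\Prob(Z=z)\leq KiG(z\setminus\{i\})/M$. Summing over $z\ni i$ and using Lemma \ref{lem:G} again, we obtain $\nu_i\leq KiV(n,r-1)/M\leq Ki\alpha/\lambda$.
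\end{proof}

We also need a stability form of Lemma \ref{lem:frac}, again proved in the Appendix. It uses only that $Y$ is $\lambda$-bounded, $\E|Y|\leq4$ and $\Var Y\leq\gamma(\lambda)/2+\Delta$.

\begin{lemma}\label{lem:stable}
There is a set $S\subseteq[n]$ with $|S|\leq13\lambda$ and $\sum_{i\notin S}\mu_i^2\leq6\Delta$. Also, for every $L\subseteq[n]$,
\[
\Prob(Y\cap L\neq\emptyset)\leq\sqrt{2\lambda}\,\bigl(\|\mu_L\|+\sqrt\Delta\bigr).
\]
\end{lemma}

\begin{lemma}\label{lem:key}
Under (\ref{eq:assume}),
\[
\Delta\leq K\alpha,\qquad\|\zeta\|^2\leq K\alpha,\qquad\beta(n,M)\geq2f(r)+\gamma(\lambda)-K\alpha .
\]
\end{lemma}

\begin{proof}
Put $R=\Delta/\alpha\geq1$ and $\epsilon=\alpha\lambda\leq1/4$.

\emph{Single coordinates.} Let $J$ be an integer with $26\lambda\leq J<n$. At least $J/2$ indices $j\leq J$ lie outside $S$, and one of them has $\mu_j^2\leq12\Delta/J$. Since $p=\mu+\nu$ is nonincreasing, Lemma \ref{lem:fibre} gives
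\begin{equation}\label{eq:tail}
p_i\leq K\left(\sqrt{\Delta/J}+J\alpha/\lambda\right)\qquad\text{for all } i>J .
\end{equation}
This is vacuously true for $J\geq n$. By Lemma \ref{lem:fibre}, the right side also bounds $\nu_i$ for $i\leq J$. Taking $J=\lceil26\lambda(R/\epsilon)^{1/3}\rceil$, we obtain
\begin{equation}\label{eq:max}
\max_i\zeta_i\leq\max_i\nu_i\leq K\alpha(R/\epsilon)^{1/3}.
\end{equation}

\emph{The cross term.} Let $h=\lceil26\lambda\rceil$ and $L=[n]\setminus[h]$. Since $\alpha^2\leq\Delta/\lambda$, (\ref{eq:tail}) with $J=h$ gives $\mu_i^2\leq K\Delta/\lambda$ for $i\in L$. Summing separately over $L\cap S$ and $L\setminus S$ shows that $\|\mu_L\|^2\leq K\Delta$. Outside $L$ we have $\nu_i\leq K\alpha$, and on $L$ we have $\nu_i\leq\alpha+\zeta_i$. As $\sum_i\mu_i\leq4$,
\begin{equation}\label{eq:cross}
\ip\mu\nu\leq K\alpha+K\sqrt\Delta\,\|\zeta\| .
\end{equation}
Let $A$ be the event $Y\cap L\neq\emptyset$. Lemma \ref{lem:stable} also gives
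\begin{equation}\label{eq:eta}
\eta:=\Prob(A)\leq K\sqrt{\lambda\Delta}=K\sqrt{R\epsilon}.
\end{equation}

\emph{The norm of $\zeta$.} We split $\|\zeta\|^2=\E\ip\zeta Z$ according to $A$. By (\ref{eq:fibre}) with $j=h+1$, we have $\Prob(Z=z,A^c)\leq KG(z)/V$ for $|z|=r$. The same bound is trivial for $|z|<r$. Applying the Cauchy--Schwarz inequality, Lemma \ref{lem:G} and (\ref{eq:second}) to each weight,
\begin{equation}\label{eq:offA}
\E[\ip\zeta Z;A^c]\leq\frac KV\sum_{k\leq r}\binom nk\E\bigl[G(U_k)\,|\ip\zeta{U_k}|\bigr]\leq K\sqrt\alpha\,\|\zeta\| .
\end{equation}

Suppose that $\eta>0$, and put $b=\alpha(R/\epsilon)^{1/3}+\sqrt\alpha\,\|\zeta\|$. By (\ref{eq:max}) and (\ref{eq:exp}), $\E e^{2\ip\zeta{U_r}/b}\leq K$. On $A$ we have $|Z|=r$. So (\ref{eq:fibre}) with $j=n+1$, H\"older's inequality with exponents $4,4,2$, and Lemma \ref{lem:G} give
\[
\E\bigl[e^{\ip\zeta Z/b};A\bigr]\leq\frac K\lambda\,\E\bigl[(\min U_r)\,G(U_r)\,e^{\ip\zeta{U_r}/b}\bigr]\leq\frac{Kn}{\lambda r}\leq\frac K\epsilon .
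\]
Now apply Jensen's inequality conditionally on $A$, then $\ln s\leq9s^{1/9}$, and then (\ref{eq:eta}):
\[
\E[\ip\zeta Z;A]\leq b\eta\ln\frac K{\epsilon\eta}\leq Kb\,\eta^{8/9}\epsilon^{-1/9}\leq KbR^{4/9}\epsilon^{1/3}.
\]
The final bound also holds when $\eta=0$. Adding (\ref{eq:offA}) gives
\[
\|\zeta\|^2\leq K\alpha R^{7/9}+K\sqrt\alpha\,R^{4/9}\|\zeta\|,\qquad\text{hence}\qquad\|\zeta\|^2\leq K\alpha R^{8/9}.
\]

\emph{Conclusion.} Substituting this and (\ref{eq:cross}) into (\ref{eq:split}), we find
\[
\frac{\beta(n,M)}2\geq f(r)+\frac{\gamma(\lambda)}2+\alpha\left(R-KR^{17/18}\right).
\]
Lemma \ref{lem:upper} now forces $R\leq K$, and all three claims follow.
\end{proof}

We can now remove assumption (\ref{eq:assume}).

\begin{theorem}\label{thm:main}
There is an absolute constant $K$ with the following property. If $r\geq0$, $V(n,r)\leq M\leq V(n,r+1)$ and $M\leq2^{n-1}$, then
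\[
\left|\beta(n,M)-2r\left(1-\frac rn\right)-\gamma\left(\frac M{V(n,r)}\right)\right|\leq K\,\frac{r+1}n .
\]
\end{theorem}

\begin{proof}
The hypotheses imply $r<n/2$. For $r=0$ use Theorem \ref{thm:JKM}. For $\alpha>\alpha_0$ use Theorem \ref{thm:large} and $0\leq\gamma\leq2$. Under (\ref{eq:assume}) use Lemmas \ref{lem:upper} and \ref{lem:key}. In the remaining case $\lambda>1/(4\alpha)$, so $\gamma(\lambda)=2-O(\alpha)$ by (\ref{eq:gamma}). The size $M'=\lfloor V/(4\alpha)\rfloor$ satisfies (\ref{eq:assume}) and $M'/V\geq1/(8\alpha)$. Thus (\ref{eq:trivial}), monotonicity and Lemma \ref{lem:key} give
\[
2f(r)+2\geq\beta(n,M)\geq\beta(n,M')\geq2f(r)+2-K\alpha .\qedhere
\]
\end{proof}

Since $2^r\leq V(n,r)\leq M$, the error tends to zero when $M=2^{o(n)}$.

\begin{corollary}\label{cor:limit}
For every integer $r\geq1$ and real $c>0$, as $n\to\infty$,
\[
\beta\left(n,\left\lfloor c\binom nr\right\rfloor\right)=2r+\gamma(\max\{c,1\})+O_{r,c}(1/n).
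\]
\end{corollary}

\begin{proof}
For $c>1$ apply Theorem \ref{thm:main} with $\lambda=c+O_{r,c}(1/n)$. For $c\leq1$ apply it with radius $r-1$, in which case $\lambda$ has order $n$. In both cases (\ref{eq:gamma}) finishes the proof, since $\gamma(1)=0$.
\end{proof}

\begin{example}
For $c=3/2,\ 2,\ 3,\ 4,\ 8,\ 16$, the limit of $\beta(n,\lfloor cn\rfloor)$ is respectively
\[
22/9,\quad5/2,\quad26/9,\quad3,\quad7/2,\quad481/128 .
\]
\end{example}

\noindent The bounds of Theorem \ref{thm:Mou} tend to $\max\{3-1/c,\ 7/2-2/c\}$. This agrees with the true limit only for $c=1,2,4$.

\begin{example}
Let $1\leq r\leq n/4$. The mean weight of $B(n,r)$ is at most $r-V(n,r-1)/V(n,r)\leq r-r/(n+1)$. Hence $\beta(n,V(n,r))\leq2f(r)-r/(n+1)$.
\end{example}

\noindent So the order of the error in Theorem \ref{thm:main} cannot be improved for these $r$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
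\section{Exact values of $\beta(n,M)$}\label{sec:exact}

The upper bound on $\beta(n,2n)$ in \cite{Mou} comes from the code $\cF_2\times B(n-1,1)$. For large $n$ it belongs to the following family of extremal codes.

\begin{theorem}\label{thm:product}
There is an absolute constant $\alpha_1>0$ with the following property. Let $k\in\{1,2,3\}$, $r\geq1$, $r+1\leq\alpha_1n$ and $M=2^kV(n-k,r)$. Then an $(n,M)$ code is extremal if and only if it is equivalent to $\cF_2^k\times B(n-k,r)$. Consequently
\[
\beta(n,M)=\frac k2+2(n-k)a_0(1-a_0),\qquad a_0=\frac{V(n-k-1,r-1)}{V(n-k,r)} .
\]
\end{theorem}

\begin{proof}
We have $2^k(1-k\alpha)\leq\lambda\leq2^k$, so (\ref{eq:assume}) holds. Let $\cC$ be a normalized extremal code, and keep the notation of Section \ref{sec:small}.

We first locate the mean of $\cC$. By (\ref{eq:mix}) and Lemmas \ref{lem:frac} and \ref{lem:key}, some $\lambda$-flat word $Y^*$ satisfies
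\[
\Var Y^*\leq\gamma(\lambda)/2+K\alpha,\qquad\|\E Y^*-\mu\|^2\leq K\alpha .
\]
Its set of values $D$ has $2^k$ words, each of probability $2^{-k}+O(\alpha)$. Hence $\Sigma(D)\leq T(2^k)+K\alpha$. Since $\Sigma(D)$ is an integer, Lemma \ref{lem:cube} shows that $D$ is a subcube. Let $H$ be its set of $k$ free coordinates. On $H$ the entries of $\E Y^*$ are $1/2+O(\alpha)$. Elsewhere they are $0$ or $1$, and $1$ is excluded by $\mu_i\leq1/2$. Thus $\|\mu-\frac12\one_H\|^2\leq K\alpha$.

The code $\cC_0=\{x:|x\setminus H|\leq r\}$ has size $M$ and mean $p^0=\frac12\one_H+a_0\one_{[n]\setminus H}$. By (\ref{eq:ball}) and (\ref{eq:Zweight}), both $a_0$ and $\E|Z|/n$ equal $r/n+O(\alpha/n)$. As $\|\zeta\|^2\leq K\alpha$, the vector $v=p-p^0$ satisfies $\|v\|^2\leq K\alpha$. Put $g=\sum_{i\notin H}v_i$. Extremality gives
\[
0\geq\tfrac12\bigl(\overline d(\cC)-\overline d(\cC_0)\bigr)=\ip{\one-2p^0}v-\|v\|^2=(1-2a_0)g-\|v\|^2,
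\]
and therefore
\begin{equation}\label{eq:g}
g\leq2\|v\|^2\leq K\alpha .
\end{equation}

Suppose that $\cC\neq\cC_0$. The sets $\cC\setminus\cC_0$ and $\cC_0\setminus\cC$ have a common size $\tau M>0$. Let $X^+$ and $X^-$ be uniform on them, with deviation vectors $\delta^+$ and $\delta^-$. Then $v=\tau(\E X^+-\E X^-)$ and
\[
g/\tau=\E\bigl(|X^+\setminus H|-r\bigr)+\E\bigl(r-|X^-\setminus H|\bigr).
\]
The first random variable on the right is at least $1$, and the second is nonnegative. Hence $\tau\leq g$ and
\[
\E\bigl||X^+|-r\bigr|+\E\bigl||X^-|-r\bigr|\leq g/\tau+6\leq7g/\tau .
\]
Lemma \ref{lem:entropy}, with $\kappa=1/2$ and $\sigma=\tau\lambda\geq\tau$, now gives
\begin{align*}
\|v\|^2&=\tau^2\Bigl(\|\delta^+-\delta^-\|^2+\frac{(\E|X^+|-\E|X^-|)^2}n\Bigr)\\
&\leq K\Bigl(\tau g\ln\frac e\alpha+\tau^2\ln\frac e\tau+g^2\Bigr)\leq Kg\,\alpha\ln\frac e\alpha .
\end{align*}
The last step uses $\tau\leq g\leq K\alpha$. Since $g>0$, this contradicts the first inequality of (\ref{eq:g}) when $\alpha_1$ is small. So $\cC=\cC_0$, and (\ref{eq:var}) gives the value.
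\end{proof}

The statement fails for $k=4$. The product then has average distance $2f(r)+2+O(\alpha)$, while Theorem \ref{thm:main} gives $\beta(n,M)=2f(r)+225/128+O(\alpha)$.

\begin{corollary}
For $k\in\{1,2,3\}$ and all sufficiently large $n$,
\[
\beta\bigl(n,2^k(n-k+1)\bigr)=\frac k2+2\left(\frac{n-k}{n-k+1}\right)^2 .
\]
In particular, $\beta(n,2n)=5/2-(4n-2)/n^2$ for all sufficiently large $n$.
\end{corollary}

For larger $\lambda$, Theorem \ref{thm:main} forces an extremal code to lie between two consecutive balls. Let $Q_k(n,m)$ be the largest sum of squared vertex degrees of a family of $m$ distinct $k$-subsets of $[n]$.

\begin{theorem}\label{thm:layer}
There is an absolute constant $K_1$ with the following property. Let $r\geq1$, $n\geq K_1r^3$ and
\[
(4r+12)V(n,r)\leq M\leq V(n,r+1).
\]
Put $m=M-V(n,r)$ and $b=V(n-1,r-1)$. The extremal $(n,M)$ codes are exactly the translates of $B(n,r)\cup\cG$, where $\cG$ is a family attaining $Q_{r+1}(n,m)$. Consequently
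\[
\beta(n,M)=\frac{2\bigl(nb+(r+1)m\bigr)}M-\frac{2\bigl(nb^2+2b(r+1)m+Q_{r+1}(n,m)\bigr)}{M^2}.
\]
\end{theorem}

\begin{proof}
Let $X$ be uniform on a normalized extremal code $\cC$. The word $X\setminus\{1\}$ is $\lfloor M/2\rfloor$-bounded, so (\ref{eq:bounded}) gives
\[
\beta(n,M)\geq2p_1(1-p_1)+\beta(n,\lfloor M/2\rfloor).
\]
Apply Theorem \ref{thm:main} with radius $r$ to both sizes. The rounding changes the argument of $\gamma$ by at most $1/V\leq\alpha$. Put $s=r+2\geq3$, so that $\lambda\geq4(s+1)$. By (\ref{eq:gamma}),
\[
p_1(1-p_1)\leq\frac2\lambda+\frac5{4\lambda^2}+K\alpha\leq\frac1{2s}-\frac3{8s^2}+\frac5{64s^2}+K\alpha<\frac1{2s}-\frac1{4s^2},
\]
provided that $K_1$ is large. Hence $p_1<1/(2s)$, and every coefficient of $\ell$ lies in the interval $\bigl(\frac{r+1}{r+2},1\bigr]$. If $|x'|<|x|$ and $|x'|\leq r+1$, it follows that
\[
\ell(x')\leq|x'|\leq(|x'|+1)\frac{r+1}{r+2}<\ell(x).
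\]
By Lemma \ref{lem:threshold}, $x\in\cC$ then implies $x'\in\cC$. As $V(n,r)<M\leq V(n,r+1)$, we conclude that $B(n,r)\subseteq\cC\subseteq B(n,r+1)$.

For any such code $Mp_i=b+d_i$, where $d_i$ is the degree of $i$ in $\cG=\cC\setminus B(n,r)$. Since $\sum_id_i=(r+1)m$, both claims follow from (\ref{eq:var}).
\end{proof}

For $m=\binom s2+j$ with $0\leq j<s$, put $q(m)=js^2+(s-j)(s-1)^2+j^2$. This is the sum of squared degrees of a clique on $s$ vertices with one more vertex of degree $j$. Ahlswede and Katona \cite{AK78} proved that $Q_2(n,m)$ is attained by a graph of this form, padded with isolated vertices, or by the complement of one. So the case $r=1$ of Theorem \ref{thm:layer} is explicit.

\begin{corollary}
Let $n$ be sufficiently large, $16(n+1)\leq M\leq V(n,2)$ and $m=M-n-1$. Then
\[
\beta(n,M)=\frac{2(n+2m)}M-\frac{2(n+4m+Q)}{M^2},
\]
where $Q=\max\left\{q(m),\ q\left(\binom n2-m\right)+(n-1)\bigl(4m-n(n-1)\bigr)\right\}$.
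\end{corollary}

For fixed $r$, Theorem \ref{thm:layer} covers all but a fraction $O(r^2/n)$ of the sizes $M\leq V(n,r+1)$. The recent preprint \cite{Deg} determines $Q_k(n,m)$ recursively for fixed $k$ and large $n$, and its values can be substituted into the theorem. None of our proofs depends on it.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Appendix}

\noindent{\bf Proof of Lemma \ref{lem:cube}:} The case $k=1$ is clear. Let $m=|D|$, and let $N$ be the number of pairs in $D$ at distance $1$. Split $D$ by parity of weight into classes of sizes $m_0\leq m_1$. Pairs within a class have distance at least $2$, and the other pairs have distance $1$ or at least $3$. Thus
\[
\Sigma(D)\geq m(m-1)+m_0m_1-2N .
\]
For $m=4$ this gives $2N\geq4+m_0m_1\geq4+N$, so $N\geq4$.

For $m=8$ it gives $2N\geq8+m_0m_1$. If $m_0=0,1,2$, then $N\leq0,7,8$ respectively; the last bound holds because two words have at most two common neighbours. All three cases are impossible. Hence $m_0m_1\geq15$ and $N\geq12$.

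In both cases $N\geq\frac12m\log_2m$. The edge-isoperimetric inequality for the cube \cite{Har,Hart} states that $N\leq\frac12m\log_2m$, with equality only for subcubes. \qed

\medskip
\noindent{\bf Proof of Lemma \ref{lem:G}:} For $i\in z$ we have $\min z\leq i$ and $\ip\delta z_+\leq2/\sqrt i+\ip\delta{z\setminus\{i\}}_+$. Therefore $G(z)\leq i^{12/\sqrt i}G(z\setminus\{i\})$, which proves the first claim.

Put $q=k/n$. We have
\[
\Prob(\min U_k\geq j)\leq\left(1-\frac{j-1}n\right)^k\leq e^{-q(j-1)},\qquad1\leq j\leq n,
\]
and summation gives $\E(\min U_k)^4\leq Kq^{-4}$.

Now let $j\leq n$ run over $1,2,4,\dots$, and let $A_j$ be the event $j\leq\min U_k<2j$. Then $\Prob(A_j)\leq K\min\{qj,e^{-qj}\}$. Define $v_i=48\delta_i\ln(2j)$ for $i\geq j$ and $v_i=0$ for $i<j$. On $A_j$,
\[
G(U_k)^4\leq1+e^{\ip v{U_k}/2}.
\]
Since $\delta$ is nonincreasing and sums to zero, $\sum_iv_i\leq0$. Also $v_i\leq96\ln(2j)/\sqrt j\leq K$ and $\|v\|^2\leq K\ln^2(2j)$. By (\ref{eq:exp}),
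\[
\E e^{\ip v{U_k}}\leq e^{Kq\ln^2(2j)}\leq Ke^{qj/2},
\]
because $q\leq1$ and $K\ln^2(2j)-j/2$ is bounded above. The Cauchy--Schwarz inequality yields
\[
\E\,G(U_k)^4\leq1+K\sum_{j=1,2,4,\dots}\min\{qj,e^{-qj}\}^{1/2}e^{qj/4}.
\]
The terms are $O(\sqrt{qj})$ for $qj\leq1$ and at most $e^{-qj/4}$ for $qj>1$. Their sum over powers of two is bounded by an absolute constant. \qed

\medskip
\noindent{\bf Proof of Lemma \ref{lem:stable}:} Write $Y$ as a mixture of $\lambda$-flat words $Y^\omega$ with means $\mu^\omega$, and put
\[
\Delta_\omega=\left(\Var Y^\omega-\gamma(\lambda)/2\right)+\|\mu^\omega-\mu\|^2 .
\]
Both terms are nonnegative by Lemma \ref{lem:frac}, and $\E_\omega\Delta_\omega\leq\Delta$ by (\ref{eq:mix}). Let $S_\omega\subseteq[n]$ be the union of the values that $Y^\omega$ takes with probability $1/\lambda$. Then $\E_\omega|S_\omega|\leq\lambda\E|Y|\leq4\lambda$. By Markov's inequality, some $\omega$ has both $|S_\omega|\leq12\lambda$ and $\Delta_\omega\leq3\Delta$.

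If this $Y^\omega$ has a further value $x\not\subseteq S_\omega$, form $S$ by adding one element of $x\setminus S_\omega$ to $S_\omega$. Otherwise let $S=S_\omega$. In either case $|S|\leq13\lambda$, and $Y^\omega\cap S$ is still $\lambda$-flat. For $i\notin S$ we have $\mu_i^\omega\leq(\lambda-\lfloor\lambda\rfloor)/\lambda\leq1/2$. Lemma \ref{lem:frac} therefore gives
\[
\sum_{i\notin S}(\mu_i^\omega)^2\leq\sum_{i\notin S}\mu_i^\omega(1-\mu_i^\omega)=\Var Y^\omega-\Var(Y^\omega\cap S)\leq\Var Y^\omega-\frac{\gamma(\lambda)}2 .
\]
Hence $\sum_{i\notin S}\mu_i^2\leq2\Delta_\omega\leq6\Delta$.

For the second claim, let $\omega$ be arbitrary. From each value of $Y^\omega$ that meets $L$, choose one element of $L$. The chosen elements form a set $L_\omega$ of size at most $\lceil\lambda\rceil\leq2\lambda$. Thus
\[
\Prob(Y^\omega\cap L\neq\emptyset)\leq\sum_{i\in L_\omega}\mu_i^\omega\leq\sqrt{2\lambda}\,\bigl(\|\mu_L\|+\|\mu^\omega-\mu\|\bigr).
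\]
Average over $\omega$ and use $\E_\omega\|\mu^\omega-\mu\|\leq\sqrt\Delta$. \qed

\end{document}
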